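\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Sx}{\mathbb{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hm}{\mathcal{H}_m^1}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cs}{\rightsquigarrow}
\newcommand{\Af}{{\bf(A$_{f,\rho}$)}}
\newcommand{\At}{{\bf(A$_{\Theta}$)}}
\newcommand{\Adet}{{\bf(A$_{\rm det}$)}}
\newcommand{\Aiid}{{\bf(A$_{\rm iid}$)}}
\newcommand{\AD}{{\bf(A$_{D}$)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

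\title{Gaussian Approximation and Dynamic Selection in\\ Large Sample Mean-Field Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ interacting diffusions steered by one adapted control. Bo, Capponi and Liao showed that the optimal values converge as $N\to\infty$, and that limit points of the minimizers solve a limiting problem. We determine the next order. For Lipschitz coefficients, the sampled problem is equivalent to a control problem driven by a Gaussian field, up to an error $O((N\log N)^{-1/2})$. For i.i.d.\ samples, and under a weak differentiability condition, we obtain the first-order development by $\Gamma$-convergence. The coefficient of $N^{-1/2}$ is the value of a stochastic control problem posed on the set of limiting minimizers, and this problem selects the limits of the sampled minimizers. We characterize when the coefficient is nonzero. No convexity, uniqueness or ellipticity is assumed. The selection takes place over time: in one example it is an optimal stopping problem with a square-root boundary.
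\end{abstract}

\section{Introduction}

We consider $N$ diffusions which interact through an empirical average and are all steered by the same process $\theta$. For $i=1,\ldots,N$, the $d$-dimensional state starts from $X^i(0)$ and satisfies
\begin{align}\label{eq:model}
dX^{\theta,i}(t)=f\Big(t,\theta(t),X^{\theta,i}(t),\frac1N\sum_{l=1}^N\rho(X^{\theta,l}(t))\Big)dt+\varepsilon^idW^i(t).
\end{align}
Here $f:[0,T]\times\R^m\times\R^d\times\R^q\to\R^d$, $\rho:\R^d\to\R^q$, $\varepsilon^i\in\R^{d\times p}$, and the $W^i$ are independent $p$-dimensional Brownian motions. The control takes values in $\Theta\subset\R^m$ and has paths in $\Hm:=W^{1,2}((0,T);\R^m)$. It may use the data, the past of all the noises, and extra randomization. Given labels $Y^i\in\R^d$, the problem is to find $V_N:=\inf_\theta\Ex[j_N(\theta)]$, where
\begin{align}\label{eq:cost}
j_N(\theta):=\frac1N\sum_{i=1}^N\Big\{\alpha|X^{\theta,i}(T)-Y^i|^2+\beta\int_0^T|X^{\theta,i}(t)-Y^i|^2dt\Big\}+R(\theta),
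\end{align}
$R(\theta):=\int_0^T(\lambda_1|\theta|^2+\lambda_2|\theta'|^2)dt$, $\alpha,\lambda_1,\lambda_2>0$ and $\beta\geq0$.

\cite{BCL} introduced this problem as a model for training a deep residual network (ResNet) with noise injection and batch normalization. Their main theorem (Theorem 5.1 there) states that $V_N$ converges to the value $V$ of a limiting problem, and that every limit point of relaxed minimizers solves that problem. The limiting problem is not convex, so its set $\M$ of optimal paths may be large. The theorem does not say which distribution on $\M$ is approached, or how far $V_N$ is from $V$.

Our {\it main result}, Theorem~\ref{thm:main}, addresses both questions. For i.i.d.\ samples,
\begin{align}\label{eq:intro}
V_N=V+\frac{\Lambda}{\sqrt N}+o\Big(\frac1{\sqrt N}\Big),\qquad \Lambda=\min\big\{\Ex[G(\theta)];\ \theta\text{ nonanticipative},\ \theta\in\M\text{ a.s.}\big\}.
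\end{align}
Here $G$ is an explicit centered Gaussian field on $\M$, which is revealed gradually over $[0,T]$. The limits of $o(N^{-1/2})$-optimal controls are exactly the solutions of the problem defining $\Lambda$. Two optimal paths may agree for a while and then separate, and the controller can use the noise observed so far to choose between them. This makes the selection dynamic. We give a necessary and sufficient condition for $\Lambda<0$, and a criterion for the whole sequence of minimizers to converge.

The expansion \eqref{eq:intro} requires some differentiability along optimal trajectories, and we show that it can fail otherwise. It is derived from Theorem~\ref{thm:gauss}, which needs only the Lipschitz conditions of \cite{BCL} and also allows arbitrary deterministic samples. That theorem gives $|V_N-v(N^{-1/2})|\leq C(N\log N)^{-1/2}$, where $v(\delta)$ is the value of a Gaussian control problem with noise level $\delta$.

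The proof has three parts. First, we express the sampled cost through one empirical process, uniformly in the control and without differentiating the coefficients. Second, we replace this process by a Gaussian one. A functional central limit theorem is not enough here, because the controller sees all $N$ trajectories and values of adapted problems are not continuous under weak convergence. We construct a coupling in which neither source of randomness reveals the future of the other. A control can then be moved between the two problems {\it without changing its paths}, so an $\M$-valued control stays $\M$-valued whatever the geometry of $\M$. Third, we compute the first-order $\Gamma$-limit in the sense of \cite{AB}.\\

\noindent{\bf Connections to Earlier Work.} Several papers give rates for problems with a shared control. \cite{GG} treat finite state spaces in discrete time, and \cite{EHL} treat neural ODEs without interaction. \cite{LMMZ} study a version of \eqref{eq:model} with smooth coefficients and common noise only. They bound the error in the value by a Wasserstein distance, and do the same for the optimal feedback on short horizons or under convexity. \cite{BT} obtain rates under a nondegenerate common noise, including $1/N$ in a smooth setting. For optimal rates when each particle has its own control, see \cite{Munoz}.

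When all the randomness is seen before the decision is made, the problem is a sample average approximation. The rescaled optimal value then converges in law to $\min_\M G$, as shown by \cite{Shapiro} in finite dimension. For ensembles of ODEs, \cite{MM} prove $N^{-1/2}$ rates by metric entropy, and \cite{AMS} prove limit theorems for values and minimizers. Formula \eqref{eq:intro} reduces to $\Lambda=\Ex[\min_\M G]$ when $\varepsilon^i=0$. Section~\ref{sec:examples} shows that this static formula is false in general for \eqref{eq:model}.

The work closest in spirit is that of \cite{YWY} on restless bandits with finitely many states and periods. They show that a Gaussian stochastic program captures the $N^{-1/2}$ correction when the fluid problem has a unique solution. Selection by the large population limit has been studied for linear-quadratic mean-field games by \cite{DF} and \cite{CD}. We are not aware of an earlier result of the form \eqref{eq:intro} for adapted controls and an arbitrary set of minimizers.

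Several of our tools are borrowed. Causal couplings are studied by \cite{Lassalle}, and their use for transferring strategies between models appears in \cite{BBBE}. Comparing martingales through the square roots of their covariations is the method of \cite{EMZ}. Combining a coupling on a net with chaining is the classical route to strong approximation; see \cite{BM}.\\

Section~\ref{sec:setup} sets up the sampled and the Gaussian problems. Section~\ref{sec:fluct} estimates the fluctuations of the sampled cost, and Section~\ref{sec:gauss} proves the Gaussian approximation. Section~\ref{sec:select} contains the main result, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} lists open questions. The more technical proofs are in the Appendix.

\section{Sampled Control Problem and its Gaussian Counterpart}\label{sec:setup}

The following conditions hold throughout the paper.
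\begin{itemize}
\item[\Af] $f$ is Borel and Lipschitz in $(\theta,x,\eta)$ uniformly in $t$, $f(\cdot,0,0,0)$ is bounded, and $\rho$ is Lipschitz.
\item[\At] $\Theta$ is nonempty and compact.
\end{itemize}
The samples $\zeta^i:=(\varepsilon^i,Y^i,X^i(0))$ lie in a fixed compact set $\Xi$. We consider two cases.
\begin{itemize}
\item[\Adet] $\zeta^1,\ldots,\zeta^N$ are arbitrary points of $\Xi$. We set $\nu_0:=\frac1N\sum_i\delta_{\zeta^i}$.
\item[\Aiid] $\zeta^1,\zeta^2,\ldots$ are i.i.d.\ with law $\nu_0$, and independent of the Brownian motions.
\end{itemize}
General sample laws reduce to the first case (Remark~\ref{rem:general}). Constants $C$ never depend on $N$ or $\nu_0$. We write $\C_k:=C([0,T];\R^k)$, $\|\cdot\|$ for the uniform norm, and $\|\cdot\|_k$ for the $L^k$-norm of a random variable. Let
\[
\U:=\{\theta\in\Hm;\ \theta(t)\in\Theta\text{ for all }t\},\qquad \langle\theta\rangle:=1+\|\theta'\|_{L^2},\qquad \U_r:=\{\theta\in\U;\ \langle\theta\rangle\leq r\}.
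\]
Each $\U_r$, $r\geq1$, is compact in $\C_m$.

\subsection{Pathwise Formulation}

For $z=(\zeta,w)\in\Xi\times\C_p$ with $\zeta=(\varepsilon,y,x_0)$, and for $(\theta,\eta)\in\U\times\C_q$, let $x^{\theta,\eta}=x^{\theta,\eta}(\cdot\,;z)$ solve
\[
x(t)=x_0+\int_0^tf(s,\theta(s),x(s),\eta(s))ds+\varepsilon w(t).
\]
Put $\ell^{\theta,\eta}(z):=\alpha|x^{\theta,\eta}(T)-y|^2+\beta\int_0^T|x^{\theta,\eta}(t)-y|^2dt$. Gronwall's inequality gives
\begin{align}\label{eq:x}
\|x^{\theta,\eta}\|\leq C(1+\|\eta\|+\|w\|),\qquad |x^{\theta,\eta}(t)-x^{\bar\theta,\bar\eta}(t)|\leq C\int_0^t(|\theta-\bar\theta|+|\eta-\bar\eta|)ds.
\end{align}
Let $\bar P$ be a probability measure on $\Xi\times\C_p$ with $\bar P\|w\|<\infty$, and let $b\in\C_q$. By \eqref{eq:x} and Picard iteration, the equation
\begin{align}\label{eq:volterra}
\eta(t)=\bar P\big[\rho(x^{\theta,\eta}(t))\big]+b(t)
\end{align}
has a unique solution in $\C_q$. It satisfies $\|\eta\|\leq C(1+\bar P\|w\|+\|b\|)$ and is Lipschitz in $(\theta,b)$, with constants independent of $\bar P$.

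Let $z^i:=(\zeta^i,W^i)$, $\z:=(z^1,\ldots,z^N)$ and $P_N:=\frac1N\sum_i\delta_{z^i}$. Let $P$ be the product of $\nu_0$ and Wiener measure. In both cases the $z^i$ are independent and $\Ex[P_N]=P$. Denote by $\eta^N_\theta$ the solution of \eqref{eq:volterra} for $(\bar P,b)=(P_N,0)$, and by $\eta_{\theta,b}$ the solution for $\bar P=P$. Define
\[
F_N(\theta):=P_N\ell^{\theta,\eta_\theta^N},\qquad F(\theta,b):=P\ell^{\theta,\eta_{\theta,b}}.
\]
Then $X^{\theta,i}=x^{\theta,\eta^N_\theta}(\cdot\,;z^i)$ and $j_N=F_N+R$. The limiting problem is
\[
j(\theta):=F(\theta,0)+R(\theta),\qquad V:=\inf_{\U}j,\qquad \M:=\{\theta\in\U;\ j(\theta)=V\}.
\]
If $j(\theta_n)\to V$, a subsequence converges uniformly, and weakly in $\Hm$, to some $\theta$. Since $F(\cdot,0)$ is continuous and $R$ is the square of an equivalent Hilbert norm, we get $\theta\in\M$ and $R(\theta_n)\to R(\theta)$. The convergence is therefore strong. Hence $\M$ is nonempty and compact in $\Hm$, and
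\begin{align}\label{eq:dist}
j(\theta_n)\to V\quad\Longrightarrow\quad{\rm dist}_{\Hm}(\theta_n,\M)\to0.
\end{align}

We will use the $\R^{q+1}$-valued functions $\varphi_t^{\theta,b}:=(\rho(x^{\theta,\eta_{\theta,b}}(t)),\ell^{\theta,\eta_{\theta,b}})$. When $b=0$ we write $\eta_\theta$, $x^\theta$, $\ell^\theta$ and $\varphi_t^\theta$. The bounds above and Gronwall's inequality yield
\begin{align}
|\varphi_t^{\theta,b}-\varphi_s^{\bar\theta,\bar b}|&\leq C(1+\|w\|+\|b\|+\|\bar b\|)(\|\theta-\bar\theta\|+\|b-\bar b\|+|t-s|)+C|w(t)-w(s)|,\label{eq:lip}\\
|\varphi_t^\theta|&\leq C(1+\|w\|^2),\qquad|\varphi_t^\theta(\zeta,w)-\varphi_t^\theta(\zeta,\bar w)|\leq C(1+\|w\|+\|\bar w\|)\|w-\bar w\|.\label{eq:lipw}
\end{align}

\subsection{Relaxed Controls and Gaussian Controls}

Let $\Pi_t$ be the conditional expectation under $P$ given $(\zeta,w|_{[0,t]})$. The empirical process $\G_N:=\sqrt N(P_N-P)$ has covariance $P[\varphi^\circ\bar\varphi^\circ]$, where $\varphi^\circ:=\varphi-\Pi_0\varphi$ under {\Adet} and $\varphi^\circ:=\varphi-P\varphi$ under {\Aiid}. Let $\G$ be the centered Gaussian process on $L^2(P)$ with the same covariance. We view it as a random element of $\R^{\mathbb N}$ through its values on an orthonormal basis. The relevant filtrations are
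\[
\F_t^\z:=\sigma(\zeta^i,W^i|_{[0,t]};\ i\leq N),\qquad\F_t^\G:=\sigma(\G\Pi_t\varphi;\ \varphi\in L^2(P)).
\]
Continuous processes such as $\theta$ carry their natural filtrations. For two filtered random elements, we write $X\cs Y$ if $\Ex[h|X]$ is $\F_t^X$-measurable for every $t$ and every bounded $\F_t^Y$-measurable $h$. Measurability is understood up to null sets.

\begin{lemma}\label{lem:causal}
{\rm(i)} Suppose that $\sigma(X)=\F_t^X\vee\mathcal I_t$ for each $t$, with $\mathcal I_t$ independent of $\F_t^X$. Then $X\cs Y$ if and only if $\mathcal I_t$ is independent of $\F_t^X\vee\F_t^Y$ for all $t$.

{\rm(ii)} If $X\cs Y$, $Y\cs Z$, and $X,Z$ are conditionally independent given $Y$, then $X\cs Z$.
\end{lemma}
\begin{proof}
Both properties in (i) say that $\Ex[hau]=\Ex[ha]\Ex[u]$ for bounded $h,a,u$ measurable with respect to $\F_t^Y,\F_t^X,\mathcal I_t$, respectively. For (ii), let $h$ be bounded and $\F_t^Z$-measurable. Then $\Ex[h|X]=\Ex[\Ex[h|Y]|X]$, and $\Ex[h|Y]$ is $\F_t^Y$-measurable.
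\end{proof}

Part (i) applies to $\z$, with $\mathcal I_t$ generated by the Brownian increments after $t$. It applies to $\G$, with $\mathcal I_t$ generated by the variables $\G(\varphi-\Pi_t\varphi)$.

\begin{definition}
Let $\theta$ be a $\U$-valued random variable with $\Ex\langle\theta\rangle^2<\infty$, defined on some probability space carrying $\z$ (resp.\ $\G$). It is a {\rm relaxed control} if $\z\cs\theta$ (resp.\ a {\rm Gaussian control} if $\G\cs\theta$).
\end{definition}

By Lemma~\ref{lem:causal}-(i), the joint laws of $(\z,\theta)$ are the relaxed controls of Definition 3.1 in \cite{BCL}, with the unused coordinates $i>N$ dropped. The infimum $V_N$ is taken over this class.

Define $(b_N^\theta(t),g_N^\theta):=\G_N\varphi_t^\theta$ and $(b^\theta(t),g^\theta):=\G\varphi_t^\theta$, using the continuous version given by Lemma~\ref{lem:chain} below. For $\delta\in(0,1]$, the {\it Gaussian problem} is
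\begin{align}\label{eq:v}
v(\delta):=\inf_{\theta\text{ Gaussian control}}\Ex\big[j(\theta)+\delta G_\delta(\theta)\big],\qquad G_\delta(\theta):=\frac{F(\theta,\delta b^\theta)-F(\theta,0)}{\delta}+g^\theta.
\end{align}
Thus $\delta b^\theta$ perturbs the mean-field interaction, and $\delta g^\theta$ perturbs the loss.

\section{Fluctuations of Sampled Objective Functionals}\label{sec:fluct}

This section shows that $F_N$ is, to high accuracy, a deterministic function of $(b_N,g_N)$. We use the following form of Dudley's bound (Theorem 2.2.4 and Lemma 2.2.2 in \cite{VW}), in which $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Let $\Phi$ be a separable process on a metric space with covering numbers $\mathcal N(e)$, and suppose that $\|\Phi_u-\Phi_{\bar u}\|_{\psi_2}\leq\mathsf d(u,\bar u)$. Set $\mathcal E(a):=\int_0^a\sqrt{\log(1+\mathcal N(e))}\,de$. Then
\begin{align}\label{eq:dudley}
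\Big\|\sup_{\mathsf d(u,\bar u)\leq a}|\Phi_u-\Phi_{\bar u}|\Big\|_{\psi_2}\leq C\mathcal E(a),\qquad\text{and}\qquad\big\|\sup_u|\Phi_u|\big\|_{\psi_2}\leq C\mathcal E(a)\ \text{ if }\sup_u\|\Phi_u\|_{\psi_2}\leq a.
\end{align}
Equip $\Sx_r:=\U_r\times[0,T]$ with the metric $\mathsf d:=\|\theta-\bar\theta\|+|t-s|^{1/2}$. Its diameter is bounded uniformly in $r$. The unit ball of $\Hm$ can be covered by $\exp(C/e)$ uniform balls of radius $e\leq1$ (\cite{BS}). Hence the covering numbers of $\Sx_r$ satisfy
\begin{align}\label{eq:entropy}
\log(1+\mathcal N(e))\leq C(1+r/e).
\end{align}

\begin{lemma}\label{lem:chain}
The field $\G\varphi_t^\theta$ has a version which is continuous on every $\Sx_r$. If $\Phi_{\theta,t}$ is either $\G_N\varphi_t^\theta$ or $\G\varphi_t^\theta$, then for all $k,r\geq1$ and $a>0$,
\[
\big\|\sup_{\Sx_r}|\Phi|\big\|_k\leq C_k\sqrt r,\qquad\Big\|\sup_{u,\bar u\in\Sx_r,\ \mathsf d(u,\bar u)\leq a}|\Phi_u-\Phi_{\bar u}|\Big\|_k\leq C_k(a+\sqrt{ra}).
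\]
\end{lemma}
\begin{proof}
By \eqref{eq:lip}, $\|(\varphi_t^\theta-\varphi_s^{\bar\theta})(z^i)\|_{\psi_2}\leq C\mathsf d$ for each $i$. This bound passes to normalized sums of independent centered variables, and to $\G$. Apply \eqref{eq:dudley} and \eqref{eq:entropy}. At one fixed point of $\Sx_1$, all moments of $\Phi$ are bounded by \eqref{eq:lipw} and the Marcinkiewicz--Zygmund inequality.
\end{proof}

The next lemma lets us evaluate such fields at a random control.

\begin{lemma}\label{lem:peel}
Suppose that $\|\sup_{\U_r}|\Phi|\|_4\leq ar$ for $r=1,2,4,\ldots$. Then, for every $\U$-valued random variable $\theta$ and every such $r$,
\[
\Ex|\Phi(\theta)|\leq Ca(\Ex\langle\theta\rangle^2)^{3/4},\qquad\Ex\big[|\Phi(\theta)|;\langle\theta\rangle>r\big]\leq Ca(\Ex\langle\theta\rangle^2)^{3/4}r^{-1/2}.
\]
\end{lemma}
\begin{proof}
By the inequalities of H\"older and Markov, $\Ex[|\Phi(\theta)|;r/2<\langle\theta\rangle\leq r]\leq ar(4r^{-2}\Ex\langle\theta\rangle^2)^{3/4}$. Sum over dyadic $r$.
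\end{proof}

By \eqref{eq:lip}, $|G_\delta(\theta)|\leq C(1+\|b^\theta\|)\|b^\theta\|+|g^\theta|$. Lemma~\ref{lem:chain} therefore gives
\begin{align}\label{eq:Gdelta}
\big\|\sup_{\delta\leq1}\sup_{\U_r}|G_\delta|\big\|_4\leq Cr.
\end{align}
The following estimate, proved in the Appendix, uses no derivative of $f$ or $\rho$.

\begin{proposition}\label{prop:lin}
Let {\Adet} or {\Aiid} hold, and let $\delta=N^{-1/2}$. Then, for all $r\geq1$,
\[
\Big\|\sup_{\theta\in\U_r}\big|F_N(\theta)-F(\theta,\delta b_N^\theta)-\delta g_N^\theta\big|\Big\|_4\leq Cr\delta N^{-1/16}.
\]
\end{proposition}

\section{Gaussian Approximation of Large Sampled Optimization Problem}\label{sec:gauss}

In this section we compare the sampled problem with the Gaussian problem \eqref{eq:v}.

\begin{theorem}\label{thm:gauss}
Let {\Af} and {\At} hold, together with {\Adet} or {\Aiid}. Let $N\geq2$ and $\delta=N^{-1/2}$. Every relaxed control is also a Gaussian control on an extension of its probability space, and conversely. The extension can be chosen so that
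\begin{align}\label{eq:transfer}
\Ex\big|\sqrt N(j_N(\theta)-j(\theta))-G_\delta(\theta)\big|\leq\frac{C\,\Ex\langle\theta\rangle^2}{\sqrt{\log N}}.
\end{align}
Moreover,
\begin{align}\label{eq:values}
|V_N-v(N^{-1/2})|\leq\frac{C}{\sqrt{N\log N}},\qquad|V_N-V|\leq\frac C{\sqrt N}.
\end{align}
\end{theorem}

The proof proceeds in three steps:
\begin{itemize}
\item[(i)] we couple $\G_N$ and $\G$ on finitely many functions, with $\z\cs\G$ and $\G\cs\z$;
\item[(ii)] we extend the resulting estimate to all controls by chaining;
\item[(iii)] we move controls through the coupling.
\end{itemize}
The first lemma carries out step (i).

\begin{lemma}\label{lem:coupling}
Let $\varphi:\Xi\times\C_p\to\R^k$ have components satisfying the two bounds in \eqref{eq:lipw}. There is a coupling of $\z$ and $\G$ with $\z\cs\G$, $\G\cs\z$ and $\|\G_N\varphi-\G\varphi\|_2\leq CkN^{-1/4}$.
\end{lemma}
\begin{proof}
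By martingale representation, $\varphi=\Pi_0\varphi+\int_0^T\sigma(t)dw(t)$ under $P$, with $\sigma$ progressive and $\R^{k\times p}$-valued. We claim that each row of $\sigma(t)$ is bounded by $C\Pi_t(1+\|w\|)$. To see this, replace $w$ by its polygonal interpolation along a partition. Each component of $\varphi$ becomes a locally Lipschitz function of the increments, with partial derivatives bounded by $C(1+\|w\|)$. On each interval, its integrand is $\Pi_t$ applied to the corresponding partial derivative. The claim follows by $L^2$-convergence as the mesh tends to zero. In particular, $P|\sigma(t)|^4\leq Ck^2$ for a.e.\ $t$.

Consider the martingale
\[
M_N(t):=\G_N\Pi_t\varphi=M_N(0)+\frac1{\sqrt N}\sum_{i=1}^N\int_0^t\sigma(s;z^i)dW^i(s).
\]
Its covariation has density $A_N(t):=P_N[\sigma\sigma^\top(t)]$, with mean $A(t):=P[\sigma\sigma^\top(t)]$. By independence, $\Ex|A_N-A|^2\leq Ck^2/N$ in the Frobenius norm. The inequality of \cite{PS} states that $|A_N^{1/2}-A^{1/2}|^2\leq\|A_N-A\|_{\rm tr}$ for positive semidefinite matrices. The trace norm is at most $\sqrt k$ times the Frobenius norm, so
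\begin{align}\label{eq:sqrt}
\Ex|A_N^{1/2}(t)-A^{1/2}(t)|^2\leq Ck^{3/2}N^{-1/2}.
\end{align}

Under {\Adet}, $M_N(0)=0$ and we set $M(0):=0$. Under {\Aiid}, we use Theorem 1.1 of \cite{Zhai}. It states that a normalized sum of $N$ i.i.d.\ centered vectors in $\R^k$, each bounded by $a$, is within quadratic Wasserstein distance $5\sqrt k\,a(1+\log N)/\sqrt N$ of the Gaussian law with the same covariance. Here $a\leq C\sqrt k$. Hence there is a vector $M(0)$ with the law of $\G\Pi_0\varphi$ such that $\|M_N(0)-M(0)\|_2\leq CkN^{-1/4}$. We take $(M(0),\zeta^1,\ldots,\zeta^N)$ independent of the $W^i$.

Let $\tilde W$ be a further independent $k$-dimensional Brownian motion, and set $\mathcal A_t:=\F_t^\z\vee\F_t^{\tilde W}\vee\sigma(M(0))$. Let $O(t)$ be the orthogonal projection onto $\ker A_N(t)$, and let $^+$ denote the pseudoinverse. By L\'evy's theorem,
\[
B:=\int_0^\cdot(A_N^{1/2})^+dM_N+\int_0^\cdot O\,d\tilde W
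\]
is an $(\mathcal A_t)$-Brownian motion. Since $\int O\,dM_N$ has zero quadratic variation, $dM_N=A_N^{1/2}dB$. Put $M:=M(0)+\int_0^\cdot A^{1/2}dB$. By \eqref{eq:sqrt}, $\|M_N(T)-M(T)\|_2\leq CkN^{-1/4}$. The matrix $A$ is deterministic, so the increments of $M$ after $t$ are independent of $\mathcal A_t$. The same holds for the increments of $(W^i)_{i\leq N}$. Lemma~\ref{lem:causal}-(i) gives $M\cs\z$ and $\z\cs M$.

Finally, $M$ has the law of the continuous Gaussian process $(\G\Pi_t\varphi)_{t\in[0,T]}$. Draw $\G$ from its conditional law given that this process equals $M$, conditionally independently of $\z$. Then $\G\cs M$, because $M$ is adapted to $(\F_t^\G)$. Also $M\cs\G$, because the increments of $M$ after $t$ are independent of $\F_t^\G$. Lemma~\ref{lem:causal}-(ii) yields $\z\cs\G$ and $\G\cs\z$.
\end{proof}

The next lemma carries out step (ii).

\begin{lemma}\label{lem:uniform}
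For $N\geq2$, there is a coupling with $\z\cs\G$ and $\G\cs\z$ such that every $\U$-valued random variable $\theta$, on any extension of the probability space, satisfies
\[
\Ex\big[\|b_N^\theta-b^\theta\|+|g_N^\theta-g^\theta|\big]\leq C(\log N)^{-1/2}\,\Ex\langle\theta\rangle^2.
\]
\end{lemma}
\begin{proof}
For dyadic $r$, let $a_r:=c_0r/\log N$. By \eqref{eq:entropy}, if $c_0$ is a large constant, then $\Sx_r$ has an $a_r$-net with at most $CN^{1/16}$ points. For all $r\geq C\log N$, one fixed point of $\Sx_1$ is such a net. The union of these nets therefore has at most $CN^{1/8}$ points. Apply Lemma~\ref{lem:coupling} to the corresponding functions $\varphi_t^\theta$. The largest error $\Delta$ at these points satisfies $\Ex[\Delta]\leq CN^{-1/8}$. By Lemma~\ref{lem:chain},
\[
\Big\|\sup_{\Sx_r}\big(|\G_N\varphi_t^\theta-\G\varphi_t^\theta|-\Delta\big)_+\Big\|_4\leq C(a_r+\sqrt{ra_r})\leq Cr(\log N)^{-1/2}.
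\]
Lemma~\ref{lem:peel} gives the result.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:gauss}}]
Fix the coupling of Lemma~\ref{lem:uniform}. Given a relaxed control $\theta$, draw $\G$ from its conditional law given $\z$, conditionally independently of $\theta$. Since $\G\cs\z\cs\theta$, Lemma~\ref{lem:causal}-(ii) shows that $\theta$ is a Gaussian control. The converse follows by exchanging $\z$ and $\G$. By \eqref{eq:lip},
\[
\delta^{-1}|F(\theta,\delta b_N^\theta)-F(\theta,\delta b^\theta)|\leq C\|b_N^\theta-b^\theta\|+C\delta(\|b_N^\theta\|+\|b^\theta\|)^2.
\]
Proposition~\ref{prop:lin} and Lemmas~\ref{lem:chain}, \ref{lem:peel} and \ref{lem:uniform} now give \eqref{eq:transfer}.

A constant control has cost at most $C$ in each problem. We have $j_N,j\geq\lambda_2(\langle\theta\rangle-1)^2$, while \eqref{eq:Gdelta} and Lemma~\ref{lem:peel} give $\Ex|G_\delta(\theta)|\leq C(\Ex\langle\theta\rangle^2)^{3/4}$. Thus the infima defining $V_N$, $v(\delta)$ and $V$ may be restricted to controls with $\Ex\langle\theta\rangle^2\leq C$. This proves $|v(\delta)-V|\leq C\delta$, and \eqref{eq:values} follows from \eqref{eq:transfer}.
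\end{proof}

\begin{remark}\label{rem:general}
For an arbitrary law of the samples, $V_N$ is the expectation of the value with frozen samples. One inequality follows by conditioning. For the other, paste nearly optimal controls along a finite partition of $\Xi^N$; the expected cost is Lipschitz in the samples, uniformly over controls. By Gronwall's inequality, $V=V(\nu_0)$ is Lipschitz for the quadratic Wasserstein distance $\mathcal W_2$. Let $I_N$ be the empirical measure of the samples, and suppose that $I_N\to I_*$ a.s., as in \cite{BCL}. Then
\[
|V_N-\Ex[V(I_*)]|\leq CN^{-1/2}+C\,\Ex[\mathcal W_2(I_N,I_*)]\to0.
\]
This recovers their convergence of values. It also identifies the limit with the averaged value of the deterministic Fokker--Planck control problem, a connection raised in Section 7 of their paper.
\end{remark}

\section{Selection of Minimizers of Sampled Objective Functionals}\label{sec:select}

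We now assume {\Aiid}, so that $P$, $\G$ and $\M$ do not depend on $N$. We add a condition along optimal trajectories.
\begin{itemize}
\item[\AD] Either $f$ does not depend on $\eta$, or the following holds for each $\theta\in\M$ and $dt\otimes P$-a.e.\ $(t,z)$. The derivatives $\nabla_xf(t,\cdot)$ and $\nabla_\eta f(t,\cdot)$ exist near $(\theta(t),x^\theta(t;z),\eta_\theta(t))$ and are continuous at this point. The same is true of $\nabla\rho$ at $x^\theta(t;z)$.
\end{itemize}
This covers $C^1$ coefficients. It also allows kinks, such as those of a rectified linear unit, if optimal trajectories spend zero time on them. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:deriv}
Let {\AD} hold. There are $\chi_\theta\in L^\infty([0,T];\R^q)$, bounded uniformly in $\theta\in\M$, with the following property. If $\U\ni\theta_n\to\theta\in\M$ and $b_n\to b$ uniformly, and $\delta_n\downarrow0$, then
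\[
\frac{F(\theta_n,\delta_nb_n)-F(\theta_n,0)}{\delta_n}\to\int_0^T\chi_\theta(t)\cdot b(t)dt.
\]
The right side is continuous in $(\theta,b)\in\M\times\C_q$.
\end{lemma}

For $\theta\in\M$, define the influence function of the loss and the associated Gaussian field by
\[
\psi_\theta:=\ell^\theta+\int_0^T\chi_\theta(t)\cdot\rho(x^\theta(t))dt,\qquad G(\theta):=g^\theta+\int_0^T\chi_\theta(t)\cdot b^\theta(t)dt.
\]
The map $\theta\mapsto\psi_\theta$ is continuous into $L^2(P)$, and $G$ is a continuous version of $\G\psi_\theta$. Lemma~\ref{lem:deriv}, compactness and \eqref{eq:Gdelta} imply that, for each $r$,
\begin{align}\label{eq:Gconv}
\sup\big\{|G_\delta(\theta)-G(\hat\theta)|;\ \theta\in\U_r,\ \hat\theta\in\M,\ \|\theta-\hat\theta\|\leq a\big\}\to0\quad\text{a.s.\ and in }L^1,\quad\text{as }\delta,a\to0.
\end{align}
The {\it selection problem} is
\begin{align}\label{eq:Lambda}
\Lambda:=\inf\big\{\Ex[G(\theta)];\ \theta\text{ is an $\M$-valued Gaussian control}\big\}.
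\end{align}
We can now state our main result.

\begin{theorem}\label{thm:main}
Let {\Af}, {\At}, {\Aiid} and {\AD} hold. Then the infimum in \eqref{eq:Lambda} is attained, and
\[
\lim_{N\to\infty}\sqrt N(V_N-V)=\Lambda.
\]
Let $\theta_N$ be relaxed controls with $\Ex[j_N(\theta_N)]=V_N+o(N^{-1/2})$. Then $\Ex[j(\theta_N)]=V+o(N^{-1/2})$. Moreover, every subsequence has a further subsequence along which
\begin{align}\label{eq:law}
\big(\theta_N,\sqrt N(j_N(\theta_N)-V)\big)\Rightarrow(\theta^*,G(\theta^*))\quad\text{in }\Hm\times\R,
\end{align}
for some solution $\theta^*$ of \eqref{eq:Lambda}. Conversely, every solution of \eqref{eq:Lambda} is the limit, in the sense of \eqref{eq:law}, of such a sequence.
\end{theorem}

The proof rests on a compactness lemma and on the first-order $\Gamma$-limit. Write
\begin{align}\label{eq:split}
\sqrt N(j_N(\theta_N)-V)=\sqrt N(j(\theta_N)-V)+\Upsilon_N,\qquad\Upsilon_N:=\sqrt N(j_N(\theta_N)-j(\theta_N)).
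\end{align}
The first term on the right is nonnegative.

\begin{lemma}\label{lem:compact}
Let $\theta_N$ be relaxed controls with $\sqrt N(\Ex[j_N(\theta_N)]-V)$ bounded above along a subsequence. Along a further subsequence, $(\theta_N,\Upsilon_N)\Rightarrow(\theta,G(\theta))$ in $\Hm\times\R$ and $\Ex[\Upsilon_N]\to\Ex[G(\theta)]$, where $\theta$ is an $\M$-valued Gaussian control.
\end{lemma}
\begin{proof}
Since $j_N\geq R$, the sequence $\Ex\langle\theta_N\rangle^2$ is bounded. By Theorem~\ref{thm:gauss}, we may regard $\theta_N$ as a Gaussian control with $\Ex|\Upsilon_N-G_\delta(\theta_N)|\to0$, where $\delta=N^{-1/2}$. In particular $\Ex|\Upsilon_N|$ is bounded, and \eqref{eq:split} gives $\Ex[j(\theta_N)]-V\to0$. By \eqref{eq:dist}, there are $\M$-valued random variables $\hat\theta_N$ with $\|\theta_N-\hat\theta_N\|_{\Hm}\to0$ in probability. They need not be controls.

By \eqref{eq:Gconv} and \eqref{eq:Gdelta}, $\Ex[|G_\delta(\theta_N)-G(\hat\theta_N)|;\langle\theta_N\rangle\leq r]\to0$ for each $r$. The complementary event contributes $O(r^{-1/2})$, by Lemma~\ref{lem:peel} and because $\sup_\M|G|\in L^4$. Hence $\Ex|\Upsilon_N-G(\hat\theta_N)|\to0$.

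The set $\M$ is compact, and the law of $(\G,G)$ on $\R^{\mathbb N}\times C(\M)$ is fixed. Along a subsequence, $(\hat\theta_N,\G,G)\Rightarrow(\theta,\G,G)$. Continuous mapping and uniform integrability give both limits in the statement.

It remains to check that $\G\cs\theta$. Let $h$ be a bounded continuous function of the path on $[0,t]$. Let $a$ and $u$ be bounded functions of $\G$, measurable with respect to $\F_t^\G$ and $\mathcal I_t$. Then $\Ex[h(\theta_N)au]=\Ex[h(\theta_N)a]\Ex[u]$. Since the law of $\G$ is fixed, $a$ and $u$ can be approximated in $L^1$ by bounded continuous functions, uniformly in $N$. The identity therefore passes to the limit, and Lemma~\ref{lem:causal}-(i) applies.
\end{proof}

For a probability measure $\mu$ on $\C_m$, define, with $\inf\emptyset=+\infty$,
\begin{align*}
J_N^{(1)}(\mu)&:=\inf\{\sqrt N(\Ex[j_N(\theta)]-V);\ \theta\text{ is a relaxed control with law }\mu\},\\
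J^{(1)}(\mu)&:=\inf\{\Ex[G(\theta)];\ \theta\text{ is an $\M$-valued Gaussian control with law }\mu\}.
\end{align*}
For $\mu$ concentrated on $\M$, $J^{(1)}(\mu)$ is a causal optimal transport cost from the law of $\G$ to $\mu$.

\begin{proposition}\label{prop:gamma}
Under the assumptions of Theorem~\ref{thm:main}, $J_N^{(1)}$ $\Gamma$-converges to $J^{(1)}$. More precisely, $\liminf_NJ_N^{(1)}(\mu_N)\geq J^{(1)}(\mu)$ whenever $\mu_N\Rightarrow\mu$, and $\limsup_NJ_N^{(1)}(\mu)\leq J^{(1)}(\mu)$ for every $\mu$.
\end{proposition}
\begin{proof}
For the first inequality, we may assume that the lower limit is finite and is a limit. Choose controls with laws $\mu_N$ within $1/N$ of the infimum. Then apply \eqref{eq:split} and Lemma~\ref{lem:compact}.

For the second, let $\theta$ be an $\M$-valued Gaussian control with law $\mu$. For each $N$, realize it as a relaxed control by Theorem~\ref{thm:gauss}. Since $j(\theta)=V$, \eqref{eq:transfer} and \eqref{eq:Gconv} give
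\begin{align}\label{eq:recovery}
\Ex\big|\sqrt N(j_N(\theta)-V)-G(\theta)\big|\to0.
\end{align}
Take the infimum over $\theta$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
Proposition~\ref{prop:gamma} gives $\limsup_N\sqrt N(V_N-V)\leq\Lambda$. Take $\theta_N$ as in the statement. Lemma~\ref{lem:compact} applies to any subsequence, and along the further subsequence it provides,
\[
\sqrt N(V_N-V)=\sqrt N\,\Ex[j(\theta_N)-V]+\Ex[G(\theta^*)]+o(1).
\]
The first term on the right is nonnegative, and the second is at least $\Lambda$. Hence the first tends to zero and the second equals $\Lambda$. Together with \eqref{eq:split}, this proves all the direct statements. The converse follows from \eqref{eq:recovery}.
\end{proof}

Clearly $\Ex[\min_\M G]\leq\Lambda\leq0$. If $\varepsilon=0$ a.s., then $G$ is $\F_0^\G$-measurable and the first inequality is an equality. The next two corollaries are proved in the Appendix. The first says exactly when the error is of order $N^{-1/2}$.

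\begin{corollary}\label{cor:dichotomy}
Under the assumptions of Theorem~\ref{thm:main}, $\Lambda<0$ if and only if there are $t\in[0,T]$ and $\theta,\bar\theta\in\M$ such that $\theta=\bar\theta$ on $[0,t)$ and $\Pi_t(\psi_\theta-\psi_{\bar\theta})$ is not $P$-a.s.\ constant. For $t=0$, the first requirement is void.
\end{corollary}

The second removes the subsequence, without requiring $\M$ to be a single point.

\begin{corollary}\label{cor:whole}
In Theorem~\ref{thm:main}, suppose that $\mu\mapsto\int_\M(\Pi_0\psi_\theta-P\psi_\theta)\mu(d\theta)$ is injective on probability measures on $\M$. Then all solutions of \eqref{eq:Lambda} have the same law, and the whole sequence $\theta_N$ converges in law in $\Hm$.
\end{corollary}

\section{Examples of Dynamic Selection}\label{sec:examples}

For a ResNet, $j_N(\theta_N)$ is the training objective and $j(\theta_N)$ is the population objective at the trained weights. By Theorem~\ref{thm:main}, the expected generalization gap $\Ex[j(\theta_N)-j_N(\theta_N)]$ equals $|\Lambda|N^{-1/2}+o(N^{-1/2})$. We now compute $\Lambda$ in two cases and show the limits of the theorem. In all the examples the samples are identical and deterministic, so any selection is due to the injected noise. We take $m=p=\alpha=\lambda_1=\lambda_2=1$, $\beta=0$ and $Y^i=0$.

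The first two examples use the following system. Let $\kappa(t)$ be bounded, and let $c(t,\theta,x_2)$ be locally bounded and locally Lipschitz in $(\theta,x_2)$, uniformly in $t$. Take $d=3$, $X^i(0)=(0,0,K)$, $\varepsilon^i=(1,0,0)^\top$ and
\[
f=\Big(\kappa\theta,\ \kappa\theta,\ \frac{c(t,\theta,x_2)-4\kappa\theta x_2}{2x_3}\Big).
\]
With $y_\theta(t):=\int_0^t\kappa\theta\,ds$, the solution is $x_1=y_\theta+w$, $x_2=y_\theta$ and $x_3^2=K^2+\int_0^tc\,ds-2y_\theta^2$. For large $K$, $x_3$ stays in $[K/2,2K]$. A smooth cutoff away from the trajectories then gives {\Af}, and {\AD} holds because $\eta$ is absent. Summing the squares, we obtain
\begin{align}\label{eq:device}
j(\theta)=K^2+T+R(\theta)+\int_0^Tc(t,\theta,y_\theta)dt,\qquad G(\theta)=\G[w(T)^2]+2y_\theta(T)B(T),
\end{align}
where $B(t):=\G[w(t)]$ is an $(\F_t^\G)$-Brownian motion.

\subsection{Branching of Minimizers with Smooth Coefficients}

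Optimal paths of a smooth degenerate problem can branch, as \cite{MR} observed for sub-Riemannian geodesics. Let $T=2$. Choose a smooth $e$ with $R(e)=1$ which vanishes on $[0,1]$, is positive on $(1,2)$, and has $e'(2)=0$. Let $\Theta=[-L,L]$ with $L>\|e\|$, let $\kappa=e-e''$, and let $c=(H'(x_2)-2x_2)\kappa\theta$ for a smooth even $H$. Then $y:=y_\theta(2)$ is the $\mathcal H_1^1$-inner product of $\theta$ and $e$. Hence
\[
j(\theta)={\rm const}+R(\theta-ye)+H(y).
\]
For $H(y)=(y^2-1)^2$ we have $\M=\{e,-e\}$. The sign is determined by the path on $[0,t]$ for every $t>1$, so it is independent of $B(2)-B(1)$. Thus $\theta^*=-{\rm sgn}(B(1))e$ and $\Lambda=-2\sqrt{2/\pi}$. The static formula would give $\Ex[\min_\M G]=-4/\sqrt\pi$, while a choice based on the initial samples gives $0$.

The same system shows that the remainder $o(N^{-1/2})$ in \eqref{eq:intro} cannot be improved. Let $a_N\in(0,1]$ tend to zero. Choose $H\geq0$ vanishing only at $0$, with $H(a_N)\leq a_NN^{-1/2}$ for all $N$. Then $\M=\{0\}$ and $\Lambda=0$. The control $-{\rm sgn}(\sum_iW^i(1))a_Ne$ gives
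\[
V-V_N\geq2\sqrt{2/\pi}\,a_NN^{-1/2}-H(a_N)\geq\tfrac12a_NN^{-1/2}.
\]

\subsection{Selection by Optimal Stopping}

Let $T=3$, $\Theta=[0,1]$, $k(t):=(1-|t-1|)_+$, $\kappa:=-\frac12{\bf1}_{[2,3]}$ and
\[
c(t,\theta):=36k(t)^2|\theta|^{4/3}+\tfrac{36}5k'(t)|\theta|^{5/3}-\theta^2{\bf1}_{\{t>1\}}.
\]
Since $k(0)=k(3)=0$, integration by parts in \eqref{eq:device} gives
\[
j(\theta)={\rm const}+\int_0^3\big(\theta'-6k\theta^{2/3}\big)^2dt+\int_0^1\theta^2dt.
\]
The minimizers are therefore the paths $\theta_\tau(t):=((2-\tau)^2-(2-t)_+^2)_+^3$, $\tau\in[1,2]$, where $\theta_\tau$ leaves zero at time $\tau$. We have $2y_{\theta_\tau}(3)=-(2-\tau)^6$. For a Gaussian control, $\tau$ is a stopping time of a right-continuous filtration in which $B$ is a Brownian motion. Conversely, every stopping time of $B$ with values in $[1,2]$ gives a Gaussian control. By optional stopping, $\Ex[G(\theta_\tau)]=-\Ex[(2-\tau)^6B(\tau)]$.

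We solve this stopping problem by dividing the payoff by a positive martingale, as in \cite{BL}. Let $h(\xi):=\Ex[(\xi+B(1))_+^{13}]$ and $\gamma:=\max_\xi\xi/h(\xi)$. Since $h$ is strictly convex, the maximum is attained at a single point $\xi_*>0$. With $s=2-t$, define
\[
u(t,x):=\gamma s^{13/2}h(x/\sqrt s)\quad\text{if }x<\xi_*\sqrt s,\qquad u(t,x):=s^6x\quad\text{otherwise}.
\]
For $t<2$, the function $u$ is $C^1$ and piecewise $C^2$, and $0\leq u\leq Cs^6(1+|x|)$. Below the boundary it solves the backward heat equation and is strictly larger than $s^6x$. It\^o's formula gives
\[
\Ex[(2-\tau)^6B(\tau)]=\Ex[u(1,B(1))]-\Ex\big[u(\tau,B(\tau))-(2-\tau)^6B(\tau)\big]-\Ex\int_1^\tau6s^5B(t){\bf1}_{\{B(t)>\xi_*\sqrt s\}}dt.
\]
Let $\tau_*:=\inf\{t\geq1;\ B(t)\geq\xi_*\sqrt{2-t}\}\wedge2$. Both subtracted terms are nonnegative and vanish for $\tau=\tau_*$. The first vanishes only if $\tau\geq\tau_*$. The second vanishes only if $\tau\leq\tau_*$, because on $\{\tau_*<2\}$ the path spends positive time above the boundary immediately after $\tau_*$.

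Thus $\Lambda=-\Ex[u(1,B(1))]$, and {\it the whole sequence of sampled minimizers converges in law to $\theta_{\tau_*}$}. By contrast, every distribution of $\tau$ on $[1,2]$ is optimal for the limiting problem.

\subsection{Failure of the Expansion without Differentiability}

Take $T=1$, $d=2$, $\Theta=\{0\}$, $X^i(0)=(0,1)$, $\varepsilon^i=(1,0)^\top$, $\rho(x)=x_1$, and the Lipschitz function $f=(0,|\eta|\sin\log|\eta|)$. Then $V=2$. The empirical interaction has the law of $\delta B$, where $\delta=N^{-1/2}$. Hence, with $\mathrm i=\sqrt{-1}$,
\[
\sqrt N(V_N-V)=2\,{\rm Im}\Big(\delta^{\mathrm i}\int_0^1\Ex|B(t)|^{1+\mathrm i}dt\Big)+O(\delta).
\]
Since $\Ex|B(t)|^{1+\mathrm i}=(2t)^{(1+\mathrm i)/2}\Gamma(1+\mathrm i/2)/\sqrt\pi$, the integral is nonzero. The sequence therefore oscillates. So {\AD} cannot be dropped from Theorem~\ref{thm:main}, although Theorem~\ref{thm:gauss} still applies.

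\section{Concluding Remarks and Future Directions}\label{sec:concl}

We have replaced the sampled problem by a Gaussian one, with an error below the scale of the sampling fluctuations. This yields the first correction to the optimal value and the rule that selects the limiting minimizers.

Three questions remain open here. We do not know whether the factor $(\log N)^{-1/2}$ in Theorem~\ref{thm:gauss} can be replaced by a negative power of $N$. When $\Lambda=0$, for instance when the minimizer is unique, identifying the leading error requires information on the growth of $j$ near $\M$. Finally, the entropy bound \eqref{eq:entropy} relies on $\lambda_2>0$, which the main theorem of \cite{BCL} also assumes. The case $\lambda_2=0$ would need a different argument.

\appendix
\section{Appendix}

This Appendix contains the proofs postponed from Sections~\ref{sec:fluct} and~\ref{sec:select}.

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
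Let $L_N:=1+P_N\|w\|$. All its moments are bounded uniformly in $N$, and $\delta\|b_N^\theta\|\leq CL_N$ by \eqref{eq:x}. For $c\in\C_q$, put $D(\theta,c):=\sup_t|\G_N(\varphi_t^{\theta,\delta c}-\varphi_t^\theta)|$. Then $D(\theta,0)=0$ and, by \eqref{eq:lip},
\begin{align}\label{eq:Dlip}
|D(\theta,c)-D(\theta,\bar c)|\leq C(L_N+\delta\|c\|+\delta\|\bar c\|)\|c-\bar c\|.
\end{align}
Let $\tilde\eta:=\eta_{\theta,\delta b_N^\theta}$. Since $P_N=P+\delta\G_N$,
\[
P_N\big[\rho(x^{\theta,\tilde\eta}(t))\big]=\tilde\eta(t)+\delta\,\G_N\big[\rho(x^{\theta,\tilde\eta}(t))-\rho(x^\theta(t))\big].
\]
Thus $\tilde\eta$ solves \eqref{eq:volterra} for $\bar P=P_N$, with a forcing term of norm at most $\delta D(\theta,b_N^\theta)$. It follows that $\|\eta_\theta^N-\tilde\eta\|\leq C\delta D(\theta,b_N^\theta)$. Both paths are bounded by $CL_N$. We also have $|P_N\ell^{\theta,\tilde\eta}-F(\theta,\delta b_N^\theta)-\delta g_N^\theta|\leq\delta D(\theta,b_N^\theta)$. Therefore
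\begin{align}\label{eq:reduce}
|F_N(\theta)-F(\theta,\delta b_N^\theta)-\delta g_N^\theta|\leq CL_N\delta D(\theta,b_N^\theta).
\end{align}

Let $n:=\lceil N^{1/4}\rceil$. Let $\mathcal K$ be the set of $c\in\C_q$ with $\|c\|\leq n$ which are affine between consecutive multiples of $T/n$. If $\|b_N^\theta\|\leq n$, we use \eqref{eq:Dlip} to compare $b_N^\theta$ with its interpolant in $\mathcal K$. Otherwise we compare it with $0$. This gives
\begin{align}\label{eq:three}
D(\theta,b_N^\theta)\leq\sup_{c\in\mathcal K}D(\theta,c)+CL_N\sup_{|t-s|\leq T/n}|b_N^\theta(t)-b_N^\theta(s)|+CL_N\frac{\|b_N^\theta\|^2}n.
\end{align}
Take the supremum over $\U_r$ and then the $L^8$-norm. By Lemma~\ref{lem:chain}, the last two terms contribute at most $C\sqrt r\,n^{-1/4}+Cr/n$.

For the first term, consider the process $\G_N(\varphi_t^{\theta,\delta c}-\varphi_t^\theta)$ on $\Sx_r\times\mathcal K$. Since $n\delta\leq2$, \eqref{eq:lip} shows that its increments are sub-Gaussian for the metric $C(\mathsf d+\delta\|c-\bar c\|)$. Its values have sub-Gaussian norm at most $Cn\delta$. The set $\mathcal K$ is a ball in a normed space of dimension $q(n+1)$, so the index set satisfies
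\[
\log(1+\mathcal N(e))\leq C(1+r/e)+Cn\log(1+Cn\delta/e).
\]
By \eqref{eq:dudley}, the first term of \eqref{eq:three} contributes at most $C(\sqrt{rn\delta}+n^{3/2}\delta)\leq C\sqrt rN^{-1/8}$. Altogether, $\|\sup_{\U_r}D(\theta,b_N^\theta)\|_8\leq CrN^{-1/16}$. We conclude by \eqref{eq:reduce} and H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
If $f$ does not depend on $\eta$, take $\chi_\theta=0$. Otherwise, evaluate all derivatives along $(\theta,x^\theta,\eta_\theta)$ and consider the linear system
\begin{align}\label{eq:linear}
u(t;z)=\int_0^t(\nabla_xf\,u+\nabla_\eta f\,h)ds,\qquad h(t)=P[\nabla\rho\,u(t)]+b(t).
\end{align}
Its coefficients are bounded, so it has a unique bounded solution, and $\|u\|\leq C\|b\|_{L^1}$. Hence
\[
b\mapsto2P\Big[\alpha(x^\theta(T)-y)\cdot u(T)+\beta\int_0^T(x^\theta(t)-y)\cdot u(t)dt\Big]
\]
is a linear functional bounded by $C\|b\|_{L^1}$. We define $\chi_\theta\in L^\infty$ as its kernel.

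Let $h_n:=(\eta_{\theta_n,\delta_nb_n}-\eta_{\theta_n})/\delta_n$, and let $u_n$ be the corresponding difference quotient of the state. By \eqref{eq:x} and the Lipschitz property of \eqref{eq:volterra}, both are bounded uniformly in $(n,t,z)$. All arguments of $f$ and $\rho$ in these quotients converge to $(\theta,x^\theta,\eta_\theta)$. By the mean value theorem and {\AD},
\[
u_n(t)=\int_0^t(\nabla_xf\,u_n+\nabla_\eta f\,h_n+r_n)ds,\qquad h_n(t)=P[\nabla\rho\,u_n(t)+\bar r_n(t)]+b_n(t),
\]
where $r_n$ and $\bar r_n$ are uniformly bounded and tend to zero $dt\otimes P$-a.e. Subtracting \eqref{eq:linear} and applying Gronwall's inequality gives $P\|u_n-u\|\to0$. By boundedness, the convergence also holds in $L^2(P)$. Expanding the quadratic loss proves the stated limit.

For continuity, let $(\theta_n,b_n)\to(\theta,b)$ in $\M\times\C_q$. Choose $\delta_n\downarrow0$ so that the $n$-th quotient is within $1/n$ of $\int\chi_{\theta_n}\cdot b_n\,dt$. Then apply the limit just proved.
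\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Suppose that such $t,\theta,\bar\theta$ exist. Then $\xi:=\G\Pi_t(\psi_\theta-\psi_{\bar\theta})$ has positive variance. Use $\theta$ on $\{\xi<0\}$ and $\bar\theta$ otherwise. This is a Gaussian control, and its cost in \eqref{eq:Lambda} is $\Ex[\xi;\xi<0]<0$.

Now suppose that no such triple exists. Then $\Pi_0\psi_\theta-P\psi_\theta$ does not depend on $\theta\in\M$, and $\Pi_t\psi_\theta-P\psi_\theta$ depends only on $\theta|_{[0,t]}$. Let $t_k:=kT/n$. For $\varphi=\Pi_0\varphi+\int_0^T\sigma\cdot dw\in L^2(P)$, define
\[
\mathcal T\varphi:=\Pi_0\varphi+\sum_{k=1}^{n-1}O_k\Big(\frac nT\int_{t_{k-1}}^{t_k}\sigma(s)ds\Big)\cdot(w(t_{k+1})-w(t_k)).
\]
Here $O_k$ is a finite-rank orthogonal projection in the space of square integrable $\R^p$-valued functions of $(\zeta,w|_{[0,t_k]})$. The operator $\mathcal T$ is a contraction of $L^2(P)$. Without the projections, it converges strongly to the identity as $n\to\infty$.

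The set $\{\varphi_t^\theta;\ \theta\in\M,\ t\in[0,T]\}$ is compact in $L^2(P)$. Given $a\in(0,1)$, we can therefore choose $n$, and then the $O_k$, so that $\|(I-\mathcal T)\varphi_t^\theta\|_{L^2(P)}\leq a$ on this set. By \eqref{eq:dudley} and \eqref{eq:entropy}, $\Ex\sup_{\theta,t}|\G(I-\mathcal T)\varphi_t^\theta|\leq C\sqrt a$. Since $\chi_\theta$ is bounded, the continuous versions satisfy
\[
\Ex\sup_{\theta\in\M}|G(\theta)-\G\mathcal T\psi_\theta|\leq C\sqrt a.
\]

Expanding each $O_k$ in an orthonormal basis gives a finite sum
\[
\G\mathcal T\psi_\theta=\G\Pi_0\psi_\theta+\sum_{k,l}c_{kl}(\theta)\,\G v_{kl},\qquad\Pi_{t_k}v_{kl}=0.
\]
The first term is centered and does not depend on $\theta$. Each $c_{kl}(\theta)$ is a continuous linear function of $\Pi_{t_k}\psi_\theta-P\psi_\theta$. As $\M$ is compact, it is a continuous function of $\theta|_{[0,t_k]}$. For an $\M$-valued Gaussian control, $c_{kl}(\theta)$ is thus independent of $\G v_{kl}$, by Lemma~\ref{lem:causal}-(i). The whole sum has mean zero, so $|\Ex[G(\theta)]|\leq C\sqrt a$. Letting $a\to0$ gives $\Lambda=0$.
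\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:whole}]
The variable $Z:=\Ex[G(\theta^*)|\F_0^\G]$ is the same function of $\G$ for all solutions $\theta^*$. Otherwise, switching between two solutions on an event in $\F_0^\G$ would lower the cost.

Fix a centered $h\in L^2(\nu_0)$ and $s\in\R$. Apply the conditional law of $\theta^*$ given $\G$ to the shifted field $\varphi\mapsto\G\varphi+sP[h\varphi]$. The shift preserves the filtration and the null sets, so this defines an $\M$-valued Gaussian control. By the Cameron--Martin formula, its cost is
\[
\Ex\Big[e^{s\G h-s^2P[h^2]/2}\big(G(\theta^*)-sP[h\psi_{\theta^*}]\big)\Big].
\]
This expression is minimal at $s=0$. Differentiating gives $\Ex\big[P[h\psi_{\theta^*}]\big]=\Ex[G(\theta^*)\,\G h]=\Ex[Z\,\G h]$. Since $h$ is arbitrary, the barycenter of $\Pi_0\psi_{\theta^*}-P\psi_{\theta^*}$ is the same for all solutions. By injectivity, so is the law of $\theta^*$. The convergence then follows from \eqref{eq:law}.
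\end{proof}

\end{document}
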